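# Beating the diagonal oracle on quantized images with decaying cosine coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract** We return to the asymptotic model of Houdard, Almansa and Delon. An image with bounded integer gray levels has $N$ pixels, and its sorted coefficients in an orthonormal basis are dominated by $N^\gamma j^{-\alpha}$, with $\alpha>\gamma\ge 1/2$. We ask whether oracle diagonal estimation is the right benchmark for such images, under white Gaussian noise of known, fixed variance. In the DCT basis it is not. For $\alpha-\gamma<1/2$ and dyadic image sizes, the minimax mean-squared error has exact order $N^{-2(\alpha-\gamma)}(\log N)^{2\alpha-1}$. This is polynomially smaller than the worst-case order $N^{-(\alpha-\gamma)/\alpha}$ of the oracle. For $\alpha-\gamma>1/2$, the image can be recovered exactly with high probability. The upper bounds hold in every basis with entries $O(N^{-1/2})$. They are attained by a single estimator, which knows neither $\alpha$ nor $\gamma$ but relies on an exhaustive search. When $N$ is large and the oracle error is small, this estimator also satisfies the Donoho–Johnstone inequality with a constant in place of $\log N$. In the Haar basis, with three or more gray levels, quantization does not improve the minimax order.

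**Keywords** Diagonal estimation · Quantization · Minimax rates · Asymptotic study

## 1 Introduction

We observe an image $\mathbf u$ with $N$ pixels through

$$\widetilde{\mathbf u}=\mathbf u+\epsilon,\qquad \epsilon\sim\mathcal N(0,\sigma^2I_N),\tag{1}$$

where $\sigma$ is known and fixed. An estimator is judged by $\mathrm{MSE}(\widehat{\mathbf u}|\mathbf u)=\frac1N\mathbb E\|\widehat{\mathbf u}-\mathbf u\|^2$.

Since the work of Donoho and Johnstone [7], denoising in an orthonormal basis has been measured against an oracle, which uses the clean image to attenuate each coefficient optimally. Thresholding comes within a factor of order $\log N$ of this oracle, and for real-valued signals this factor cannot be improved. The minimax risk under a power-law decay of the coefficients is also well understood [1,8].

Talebi and Milanfar [18] used this oracle to argue that the error of global denoising vanishes as the image grows. Houdard, Almansa and Delon [11] gave precise conditions for such a convergence, in any basis. They consider an infinite image whose coefficients satisfy $|b_j|\le AN^\gamma j^{-\alpha}$. For $1/2\le\gamma<\alpha<1$, they bound the oracle error by $O(N^{-(\alpha-\gamma)})$, and the error of thresholding by $\log N$ times this quantity. Their image takes integer gray levels, but this fact plays no role in the rates. Two questions follow:

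1. For a quantized image, is the rate of the oracle the best possible one?
2. Must a logarithm be lost when the oracle is removed?

We show that the answers depend on the basis. For the DCT, both are negative. The minimax exponent is $2(\alpha-\gamma)$ as long as this number is below one, and for dyadic sizes we determine the risk up to a constant factor. For Haar wavelets, the classical picture is unchanged. Two bases with the same parameters $(\alpha,\gamma)$ can therefore have polynomially different optimal errors.

That discreteness helps is a familiar idea. It is behind the fast rates of plug-in classifiers [2], compressed sensing of finite-valued signals [12], and estimation in linear models over finite alphabets [4]. The difficulty here is that we must exploit about $N/\log N$ coefficients whose positions are unknown, and almost all of them lie far below the noise level.

The closest earlier result is a counting theorem of Haviv and Regev [10]. The number of Boolean functions with $m$ nonzero Walsh coefficients, within Hamming distance $K$ of a given function, is at most $\exp(O(\frac{Km}{N}\log N\log m))$. We borrow from them the idea that random sampling gives such functions a short description. Their bound requires exact sparsity, and it is no better than trivial counting when $m\approx N/\log N$. Our main tool is a covering bound for approximately sparse integer vectors, with a single logarithm once $K$ exceeds $(N/m)^3$ times the largest gray level. To our knowledge, neither this bound nor the resulting minimax rate was known.

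Section 2 recalls the facts we need on diagonal estimation and explains what quantization adds. Section 3 contains the asymptotic study. Section 4 discusses three special cases which delimit its scope. The proof of the main lemma is in the appendix.

## 2 Diagonal estimation and quantization

### 2.1 Oracle risk and tail energy

Let $V=(V_j)_{j\le N}$ be an orthonormal basis of $\mathbb R^N$, and let $b_j=\langle\mathbf u,V_j\rangle$. The best diagonal filter for $\mathbf u$ has risk

$$\mathrm{MSE}^\star(\mathbf u)=\frac{\sigma^2}{N}\sum_j\frac{b_j^2}{\sigma^2+b_j^2}.\tag{2}$$

This is the $\lambda$-oracle of [11]. The quantity $N\,\mathrm{MSE}^\star$ lies between $\frac12\sum_j\min(b_j^2,\sigma^2)$ and $\sum_j\min(b_j^2,\sigma^2)$.

We write $b_{(1)}\ge b_{(2)}\ge\dots$ for the sorted values $|b_j|$, and $T_m(\mathbf u)=\sum_{j>m}b_{(j)}^2$ for the tail energy. Its square root is the distance to the set of vectors with at most $m$ nonzero coefficients. Hence

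$$\sqrt{T_{2m}(x-x')}\le\sqrt{T_m(x)}+\sqrt{T_m(x')},\qquad \sqrt{T_m(x')}\le\sqrt{T_m(x)}+\|x-x'\|.\tag{3}$$

### 2.2 Soft thresholding

Let $\eta_\tau$ denote soft thresholding at level $\tau$. For all real $b$ and $z$,

$$|\eta_\tau(b+z)-b|\le\min(|b|,2\tau)+(|z|-\tau)_+ .$$

This is clear for $|z|\le\tau$, and follows in general because $\eta_\tau$ is 1-Lipschitz.

Suppose that $\mathbb P(|z_j|>r)\le2e^{-r^2/2s^2}$ for all $j$ and $r>0$. Integrating this tail gives $\mathbb E(|z_j|-\tau)_+^2\le4s^2e^{-\tau^2/2s^2}$. Therefore

$$\mathbb E\sum_j(\eta_\tau(b_j+z_j)-b_j)^2\le2\sum_j\min(b_j^2,4\tau^2)+8Ns^2e^{-\tau^2/2s^2}.\tag{4}$$

No independence between the $z_j$ is needed.

### 2.3 What integer gray levels add

We call $V$ *$\mu$-flat* if $V_j(i)^2\le\mu/N$ for all $j$ and all pixels $i$. Necessarily $\mu\ge1$. The two-dimensional DCT is 4-flat and the Walsh basis is 1-flat.

An integer vector satisfies $\|v\|_1\le\|v\|^2$. In a $\mu$-flat basis, its coefficients are thus at most $\|v\|^2\sqrt{\mu/N}$, and

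$$\|v\|^2\le T_m(v)+\mu\frac mN\|v\|^4.\tag{5}$$

This is a form of the uncertainty principle [9].

Suppose for a moment that the positions of the $m$ largest coefficients are known. After projecting $\widetilde{\mathbf u}$ onto them, the noise has variance at most $\mu\sigma^2m/N$ at each pixel. If $m$ is a small multiple of $N/\log N$, rounding to the nearest integer erases this noise with high probability, and only an error of order $T_m(\mathbf u)$ remains. We shall see that essentially the same holds when the positions are unknown.

## 3 Asymptotic study

### 3.1 Models

**Hypothesis 1 (Quantized image)** *The image belongs to $\Gamma=\{0,\dots,L\}^N$, where $L\ge1$ is fixed.*

**Hypothesis 2 (Decay model of [11])** *For fixed $A\ge1$ and $\alpha>\gamma\ge1/2$, we have $b_{(j)}\le AN^\gamma j^{-\alpha}$ for all $j\le N$.*

Let $\mathcal U_N$ be the set of images satisfying both hypotheses, and put $\beta=\alpha-\gamma$. The symbols $\lesssim$ and $\asymp$ hide constants that may depend on $A,\alpha,\gamma,\sigma,\mu,L$, and refer to large $N$. Since $\alpha>1/2$, every $\mathbf u\in\mathcal U_N$ satisfies

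$$T_m(\mathbf u)\lesssim N^{2\gamma}m^{1-2\alpha},\qquad \sum_j\min(b_j^2,\tau^2)\lesssim N^{\gamma/\alpha}\tau^{2-1/\alpha}.\tag{6}$$

### 3.2 Rates of convergence

The first result uses Hypothesis 1 only. It bounds the error by the tail energy, with no variance term.

**Theorem 1 (Tail bound)** *There exist $c=c(\sigma,\mu)>0$ and $N_0=N_0(\sigma,\mu,L)$ with the following property. Define*

$$m(E)=\begin{cases}\big\lfloor cN/\log(2N/E)\big\rfloor&\text{if }\log^4N\le E\le N,\\[2pt] \big\lfloor cN/(\log N\log\log N)\big\rfloor&\text{if }0<E<\log^4N.\end{cases}\tag{7}$$

*For every $N\ge N_0$ and every $\mu$-flat basis, there is an estimator $\widehat{\mathbf u}$ with values in $\Gamma$ such that, for all $\mathbf u\in\Gamma$ and $E\in(0,N]$,*

$$T_{m(E)}(\mathbf u)\le E\quad\Longrightarrow\quad\mathbb P\big(\|\widehat{\mathbf u}-\mathbf u\|^2\le C_0E\big)\ge1-N^{-2}.$$

*Here $C_0$ is an absolute constant, and $\widehat{\mathbf u}$ does not depend on $E$.*

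In this situation $\mathrm{MSE}(\widehat{\mathbf u}|\mathbf u)\le C_0E/N+L^2/N^2$. If moreover $C_0E<1$, then $\widehat{\mathbf u}=\mathbf u$ with probability at least $1-N^{-2}$.

**Theorem 2 (Decay rate)**

*(a) Assume that the bases are $\mu$-flat, with $\mu$ fixed. If $\beta<1/2$, the estimator of Theorem 1 satisfies*

$$\sup_{\mathbf u\in\mathcal U_N}\mathrm{MSE}(\widehat{\mathbf u}|\mathbf u)\lesssim N^{-2\beta}(\log N)^{2\alpha-1}.$$

*If $\beta>1/2$ and $N$ is large, it recovers each $\mathbf u\in\mathcal U_N$ exactly with probability at least $1-N^{-2}$.*

*(b) Let $V$ be the DCT basis of $n\times n$ images, with $n$ a power of two, and let $\beta<1/2$. Then*

$$\inf_{\widehat{\mathbf u}}\sup_{\mathbf u\in\mathcal U_N}\mathrm{MSE}(\widehat{\mathbf u}|\mathbf u)\asymp N^{-2\beta}(\log N)^{2\alpha-1},\qquad \sup_{\mathbf u\in\mathcal U_N}\mathrm{MSE}^\star(\mathbf u)\asymp N^{-\beta/\alpha}.$$

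*The infimum is over all estimators. Both lower bounds are already reached on binary images.*

Since $2\alpha>1$, we have $2\beta>\beta/\alpha$, and this answers the first question. The second is answered by the following consequence of Theorem 1, which needs no decay model.

**Corollary 1 (Oracle inequality without logarithm)** *In a $\mu$-flat basis, there is $\theta=\theta(\sigma,\mu)>0$ such that, for $N$ large and every $\mathbf u\in\Gamma$ with $\mathrm{MSE}^\star(\mathbf u)\le\theta$,*

$$\mathrm{MSE}(\widehat{\mathbf u}|\mathbf u)\le2C_0\,\mathrm{MSE}^\star(\mathbf u)+L^2/N^2.$$

*Proof (Proof of Corollary 1)* If $\mathbf u=0$, apply Theorem 1 with $E=1/N$. Otherwise let $E=2N\,\mathrm{MSE}^\star(\mathbf u)$. By (2), at most $E/\sigma^2$ coefficients exceed $\sigma$ in absolute value, and the others have energy at most $E$. It remains to check that this number of coefficients is at most $m(E)$. For $E<\log^4N$, this holds when $N$ is large. For $E\ge\log^4N$, it suffices that $\frac EN\log\frac{2N}E\le c\sigma^2$, which holds when $\theta$ is small. □

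### 3.3 Counting quantized images

Theorem 1 rests on the fact that few integer vectors are approximately sparse in a flat basis. In this section and in the appendix, $V$ is $\mu$-flat, $1\le m\le N$, $\delta=m/N$ and $\kappa=10^{-6}$. We study the set

$$\mathcal D(K,m)=\{v\in\mathbb Z^N:\ \|v\|_\infty\le L,\ \|v\|^2\le K,\ T_m(v)\le\kappa K\}.$$

**Proposition 1 (Covering)** *The set $\mathcal D(K,m)$ can be covered by $e^H$ balls of radius $\sqrt K/4$, where, for an absolute constant $C$:*

*(i) $H\le C\mu K\delta\,\log(2/\delta)\log(2N)$ in all cases;*

*(ii) $H\le C\mu K\delta\,\big(\log(2+N/K)+\log^2(2/\delta)\big)$ if $K\delta^3\ge L$ and $\mu\delta\le\kappa/2$.*

The proposition follows from two lemmas, both based on Maurey's empirical method [15]. Given $v$ with $\|v\|_1\le K$, let $Z$ be the random vector equal to $K\,\mathrm{sign}(v_y)\,\mathbf e_y$ with probability $|v_y|/K$, for each pixel $y$, and equal to $0$ with the remaining probability. Then $\mathbb EZ=v$ and $\langle Z,V_j\rangle^2\le\mu K^2/N$.

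A *sample of size $t$* is a multiset of $t$ independent copies of $Z$. Let $w$ be their average, and put $z_j=\langle w-v,V_j\rangle$ and $s^2=\mu K^2/(Nt)$. A variance computation and Hoeffding's inequality give

$$\mathbb Ez_j^2\le s^2,\qquad\mathbb P(|z_j|>r)\le2e^{-r^2/2s^2},\qquad\mathbb Ez_j^4\le16s^4.\tag{8}$$

As $v$ ranges over the vectors supported in a set $S$, the number of possible samples is at most

$$\binom{2|S|+t}{t}\le\Big(\frac{e(2|S|+t)}{t}\Big)^t.$$

**Lemma 1 (Sampling)** *Let $S$ be a set of pixels and $t\ge1$ an integer. There is a set of at most $(e(2|S|+t)/t)^t$ vectors which approximates every $v$ supported in $S$, with $\|v\|_1\le K$, to within squared distance*

$$2T_m(v)+16\mu\delta K^2\log(2/\delta)/t.$$

*Proof (Proof of Lemma 1)* For each possible sample, soft-threshold the coefficients of $w$ at the level $\tau=s\sqrt{2\log(1/\delta)}$. By (4) and (8), the expected squared distance to $v$ is at most

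$$2T_m(v)+16ms^2\log(1/\delta)+8ms^2\le2T_m(v)+16ms^2\log(2/\delta).$$

Some sample does at least as well as this expectation. □

Lemma 1 loses a product of two logarithms. It needs a factor $\log(2/\delta)$ in the sample size, and each sampled pixel costs about $\log N$ to locate. The second lemma separates these costs. A sample without the extra factor already confines $v$ to a small set, inside which pixels are cheap to locate. The strategy of fixing a small container from a few elements comes from combinatorics [3,17].

**Lemma 2 (Containers)** *Assume that $K\delta^3\ge L$ and $\mu\delta\le\kappa/2$, and let $t=\lceil\mu K\delta/\kappa\rceil$. There is a family of at most $(e(2N+t)/t)^{3t}$ sets of pixels, each of size at most $9K/\delta$, such that every $v\in\mathcal D(K,m)$ satisfies $\|v\mathbf 1_{S^c}\|^2\le6000\,\kappa K$ for some $S$ in the family.*

The proof is in Appendix A. It combines three independent samples through the ratio $w'w''/w$, computed coefficient by coefficient. This reproduces $v$ up to a small error and a bilinear noise term. The noise term may have a large total energy. However, its variance is significant at few pixels only, and these pixels can be recognized from the samples.

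*Proof (Proof of Proposition 1)* If $\mu\delta K\le\kappa$, then (5) gives $\|v\|^2\le2\kappa K$ on $\mathcal D(K,m)$, and one ball suffices. Assume that $\mu\delta K>\kappa$, and let

$$t'=\lceil16\mu K\delta\log(2/\delta)/\kappa\rceil\le32\mu K\delta\log(2/\delta)/\kappa .$$

For (i), apply Lemma 1 to the set of all pixels, with sample size $t'$. The squared distance is at most $3\kappa K$, and $H\le t'\log(e(2N+1))$.

For (ii), let $S$ be a container of $v$ given by Lemma 2, and let $v'=v\mathbf 1_S$. By (3), $T_m(v')\le6200\,\kappa K$. Lemma 1, applied in $S$ with sample size $t'$, approximates $v'$ to within squared distance $12401\,\kappa K$. It therefore approximates $v$ to within distance $(\sqrt{12401}+\sqrt{6000})\sqrt{\kappa K}\le\sqrt K/4$. Counting the containers and the vectors used in each of them,

$$H\le3t\log\frac{e(2N+t)}t+t'\log\frac{e(18K/\delta+t')}{t'}.$$

Since $t,t'\ge K\delta$ and $t\le2\mu K\delta/\kappa$, this proves (ii). □

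### 3.4 The estimator

We use least squares on a net, analyzed through local entropy as in Le Cam [13] and Birgé [5]. The value of $E$ is then selected by Lepski's method [14].

*Proof (Proof of Theorem 1)* **A net for each $E$.** Let $Q_E=\{x\in\Gamma:T_{m(E)}(x)\le E\}$ and $\rho=2\sqrt{E/\kappa}$. Let $F_E$ be a maximal subset of $Q_E$ whose points are at mutual distances greater than $\rho$. By (3), for $x\in Q_E$ and $r\ge\rho$,

$$(Q_E\cap B(x,r))-x\subset\mathcal D(r^2,2m(E)).$$

We apply Proposition 1 with $K=r^2\ge E$ and $\delta=2m(E)/N$. We claim that $H\le K/(256\sigma^2)$ if $c$ is small and $N$ is large.

- If $E<\log^4N$, then $\delta\log(2/\delta)\log(2N)\le3c$ for large $N$, and we use (i).
- If $E\ge\log^4N$, then $c/\log(2N)\le\delta\le3c$. The conditions of (ii) thus hold for small $c$ and large $N$. Moreover $\delta\log(2+N/K)\le4c$, and $\delta\log^2(2/\delta)$ tends to $0$ with $c$, uniformly in $E$ and $N$.

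Let $\mathcal N(r)=\max_{x\in Q_E}|F_E\cap B(x,r)|$. A ball of radius $r/4$ which meets $Q_E$ lies in a ball of radius $r/2$ centered in $Q_E$. If $r<2\rho$, it contains at most one point of $F_E$. Hence $\mathcal N(r)\le e^{r^2/256\sigma^2}\mathcal N(r/2)$ for $r\ge2\rho$, and $\mathcal N(r)\le e^{r^2/256\sigma^2}$ for $\rho\le r<2\rho$. By iteration,

$$\mathcal N(r)\le e^{r^2/128\sigma^2}\qquad(r\ge\rho).\tag{9}$$

**Least squares.** Let $\widehat x_E$ be a point of $F_E$ closest to $\widetilde{\mathbf u}$. Assume that $\mathbf u\in Q_E$, and choose $x_0\in F_E$ with $\|\mathbf u-x_0\|\le\rho$. Consider $x\in F_E$ with $d=\|x-x_0\|\ge4\rho$. If $\widehat x_E=x$, then

$$d^2\le2\langle\widetilde{\mathbf u}-x_0,x-x_0\rangle\le2\rho d+2\langle\epsilon,x-x_0\rangle .$$

This forces $\langle\epsilon,x-x_0\rangle\ge d^2/4$, an event of probability at most $e^{-d^2/32\sigma^2}$.

All such points are far from $x_0$. If $E\ge\log^4N$, then $d^2\ge\log^4N$. If $E<\log^4N$, we apply (5) to $x-x_0$, for which $T_{2m(E)}\le4E\le d^2/2$, and obtain

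$$d^2\ge\frac{N}{4\mu\, m(E)}\ge\frac{\log N\log\log N}{4\mu c}.$$

In both cases $d^2\ge K_0$ for some $K_0\ge16\rho^2$ such that $K_0/\log N\to\infty$, uniformly in $E$. Summing over the shells $2^pK_0\le d^2<2^{p+1}K_0$ and using (9), we get, for large $N$,

$$\mathbb P(\|\widehat x_E-\mathbf u\|>5\rho)\le\sum_{p\ge0}e^{-2^pK_0/64\sigma^2}\le N^{-3}.\tag{10}$$

**Selection of $E$.** Let $E_k=2^{-k}N$ for $0\le k\le k_1=\lceil2\log_2N\rceil$, with corresponding radii $\rho_k$ and estimators $\widehat x_k$. Let $\widehat k$ be the largest $k$ such that $\|\widehat x_k-\widehat x_l\|\le10\rho_l$ for all $l\le k$. We set $\widehat{\mathbf u}=\widehat x_{\widehat k}$.

For large $N$ the function $m(E)$ is nondecreasing, so $Q_E$ increases with $E$. Suppose that $\mathbf u\in Q_{E_k}$. By (10), with probability at least $1-N^{-2}$ we have $\|\widehat x_l-\mathbf u\|\le5\rho_l$ for all $l\le k$. On this event $\widehat k\ge k$, and so $\|\widehat{\mathbf u}-\mathbf u\|\le15\rho_k$.

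Finally, let $\mathbf u\in Q_E$. If $E\ge E_{k_1}$, choose $k$ with $E\le E_k<2E$. This gives the result with $C_0=1800/\kappa$. If $E<E_{k_1}\le1/N$, choose $k=k_1$. For large $N$ the squared error is then an integer smaller than one, hence zero. □

### 3.5 Optimality

We use Fano's inequality in the following form. If $J$ equally likely distributions are all within Kullback–Leibler divergence $D$ of a fixed one, no test identifies the right one with probability more than $(D+\log2)/\log J$.

**Lemma 3 (Hidden patterns)** *Consider $k$ groups of $J\ge16$ patterns. Assume that all $kJ$ patterns have disjoint supports and squared norm $\ell\le\frac12\sigma^2\log J$. On the images obtained by adding one pattern of each group to the constant image $\mathbf 1$, every estimator has worst-case MSE at least $k\ell/(4N)$.*

*Proof (Proof of Lemma 3)* Choose the patterns uniformly and independently. The pixels outside the supports of a group carry no information on its pattern. Fano's inequality with $D=\ell/2\sigma^2$ shows that any guess of this pattern fails with probability at least $1/2$. This applies to the pattern closest to the estimate. Two patterns are at distance $\sqrt{2\ell}$, so a failure costs a squared error of at least $\ell/2$ on the pixels of the group. Summing over the groups proves the lemma. □

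*Proof (Proof of Theorem 2)* **Upper bounds.** Let $\beta<1/2$. By (6), the tail energy at rank $\lfloor cN/\log(2N)\rfloor$ is at most some $E\asymp N^{1-2\beta}(\log N)^{2\alpha-1}$. For large $N$ this $E$ lies in $[\log^4N,N]$, so $m(E)$ is at least this rank, and Theorem 1 applies.

If $\beta>1/2$, the tail energy at rank $\lfloor cN/(\log N\log\log N)\rfloor$ tends to $0$ uniformly on $\mathcal U_N$. Theorem 1 then gives exact recovery.

The bound $\mathrm{MSE}^\star\lesssim N^{\gamma/\alpha-1}=N^{-\beta/\alpha}$ follows from (2) and (6).

**A family of admissible images.** Let $\ell=a^2\le N$ be a power of 4, and put $n'=n/a$ and $N'=N/\ell$. The one-dimensional DCT vector of frequency $ak$ is proportional to $\cos(\pi k(i+\frac12)/n')$. It is invariant under $i\mapsto-1-i$ and $i\mapsto i+2n'$.

Applied in both directions, these maps partition the image into $N'$ *orbits* of $\ell$ pixels. Consider an image which is constant on each orbit, with values $\xi\in\mathbb R^{N'}$. Its DCT equals $\sqrt\ell$ times the $n'\times n'$ DCT of $\xi$ at the frequencies that are multiples of $a$ in both directions. It vanishes elsewhere.

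Let $\mathbf u$ be equal to $0$ on a union of orbits containing at most

$$K_\ell=\tfrac12N^{2\gamma}N'^{\,1-2\alpha}=\tfrac12N^{1-2\beta}\ell^{2\alpha-1}$$

pixels, and to $1$ elsewhere. We claim that $\mathbf u\in\mathcal U_N$. First, $b_{(1)}\le\sqrt N\le AN^\gamma$, and $b_{(j)}=0$ for $j>N'$. Next, the coefficients other than the constant one have energy at most $K_\ell$. For $2\le j\le N'$, this gives

$$b_{(j)}^2\le\frac{K_\ell}{j-1}\le\frac{2K_\ell}j\le N^{2\gamma}j^{-2\alpha}.$$

**Minimax lower bound.** Let $\ell$ be the largest power of 4 not exceeding $\frac12\beta\sigma^2\log N$. Put $k=\lfloor K_\ell/\ell\rfloor$ and $J=\lfloor N'/k\rfloor$. Since $0<\beta<1/2$, we have $k\to\infty$ and $J\ge N^\beta$ for large $N$. We apply Lemma 3, taking as patterns the negatives of the indicators of $kJ$ orbits. The resulting images are admissible, and the lower bound is

$$\frac{k\ell}{4N}\asymp N^{-2\beta}(\log N)^{2\alpha-1}.$$

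**Lower bound for the oracle.** Now let $N'$ be the largest power of 4 not exceeding $N^{\gamma/\alpha}$, and let $\ell=N/N'$. Then $K_\ell\ge N'/2$. Since $\alpha<\gamma+\frac12\le2\gamma$, we also have $N'/\ell\asymp N^{2\gamma/\alpha-1}\to\infty$.

Set each orbit to $0$ independently with probability $q=1/(4\ell)$, and to $1$ otherwise. With probability tending to one, at most $N'/(2\ell)$ orbits are set to $0$, and the image is admissible.

Each of the $N'-1$ non-constant coefficients at the retained frequencies is a sum of independent centered terms. Its variance is $\ell q(1-q)\in[\frac3{16},\frac14]$. By flatness of the $n'\times n'$ DCT, its fourth moment is at most $\frac3{16}+\ell/N'\le1$. The Paley–Zygmund inequality gives $\mathbb P(|b_j|\ge\frac14)\ge\frac1{64}$.

The number of these coefficients with $|b_j|\ge\frac14$ never exceeds $N'$, and its mean is at least $(N'-1)/64$. For large $N$, some admissible image therefore has at least $N'/100$ of them. By (2), its oracle risk is $\gtrsim N'/N\asymp N^{-\beta/\alpha}$. □

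Both constructions leave all but $o(N)$ pixels equal to one. They therefore also satisfy the non-sparsity condition $\|\mathbf u\|^2\asymp N$ of [11].

## 4 Special cases

### 4.1 Haar basis

Flatness cannot be dropped from Theorem 2(a) or from Corollary 1.

**Proposition 2** *Let $V$ be the Haar basis of $n\times n$ images, with $n$ a power of two, and let $L\ge2$. Then*

$$\inf_{\widehat{\mathbf u}}\sup_{\mathbf u\in\mathcal U_N}\mathrm{MSE}(\widehat{\mathbf u}|\mathbf u)\asymp N^{-\beta/\alpha}(\log N)^{1-\frac1{2\alpha}},$$

*and the order is the same if Hypothesis 1 is removed. Moreover, for every estimator there are images in $\mathcal U_N$ with $\mathrm{MSE}^\star\to0$ and $\mathrm{MSE}\gtrsim\mathrm{MSE}^\star\log N$.*

*Proof (Proof of Proposition 2)* The upper bound follows from (4) and (6), with $s=\sigma$ and $\tau=\sigma\sqrt{2\log N}$. It does not use Hypothesis 1.

For the lower bound, let $\ell$ be the largest power of 4 not exceeding $\frac{\beta}{4\alpha}\sigma^2\log N$. Each dyadic square of area $\ell$ carries a multiple of a Haar vector with values $\pm1$, which we take as a pattern. Put $k=\lfloor(N^\gamma/\sqrt\ell)^{1/\alpha}\rfloor-1$ and $J=\lfloor N/(\ell k)\rfloor$. Then $J\ge N^{\beta/2\alpha}$ for large $N$.

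The images of Lemma 3 take values in $\{0,1,2\}$. They have one coefficient equal to $\sqrt N$, and $k$ others of size $\sqrt\ell\le N^\gamma(k+1)^{-\alpha}$. They thus belong to $\mathcal U_N$. Their oracle risk is at most $\sigma^2(k+1)/N$, whereas Lemma 3 gives a worst-case error of at least $k\ell/(4N)$. Both claims follow. □

### 4.2 Thresholding followed by rounding

One might hope to obtain Theorem 2 by rounding the usual thresholding estimator. In the worst case, this does not improve the exponent of the oracle.

**Proposition 3** *In the setting of Theorem 2(b), apply hard or soft thresholding at the level $\sigma\sqrt{2\log N}$, then round each pixel to the nearest integer. For every $\nu>0$, the worst-case MSE of this estimator on $\mathcal U_N$ is $\gtrsim N^{-\beta/\alpha-\nu}$.*

*Proof (Proof of Proposition 3)* We may assume that $\nu<2\gamma/\alpha-1$. Repeat the last construction of Section 3.5 with $q=N^{-\nu}/\ell$. With probability tending to one, the image is admissible and has between $\frac12N'N^{-\nu}$ and $2N'N^{-\nu}$ zero pixels.

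Each non-constant coefficient has variance at most $N^{-\nu}$, and its summands are bounded by $2\sqrt{\ell/N'}$, which is polynomially small. By Bernstein's inequality, all these coefficients are at most $1/\log N$ in absolute value with probability tending to one. Fix an image with all these properties.

Each noisy non-constant coefficient exceeds the threshold with probability $O(1/(N\sqrt{\log N}))$. With probability tending to one, only the constant coefficient survives, and rounding returns the image $\mathbf 1$. All the zero pixels are then wrong. □

### 4.3 Exact recovery in the Walsh basis

The iterated logarithm in the second line of (7) cannot be removed for general flat bases. We use the subspace example of [10], which also underlies the lower bound of [6].

**Proposition 4** *Let $N$ be a large power of two. No estimator recovers exactly, with probability at least $1/2$, every binary image having at most $4N/(\sigma^2\log N\log\log N)$ nonzero Walsh coefficients.*

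*Proof (Proof of Proposition 4)* Identify the pixels with $\mathbb F_2^p$, where $N=2^p$. Let $\ell=2^d$ be the largest power of two not exceeding $\frac12\sigma^2\log N\log\log N$. The indicator of a $d$-dimensional subspace has $N/\ell$ nonzero Walsh coefficients and squared norm $\ell$. There are $J\ge2^{d(p-d)}$ such subspaces, so $\log J\ge\log N\log\log N$ for large $N$. Fano's inequality with $D=\ell/2\sigma^2$ bounds the average probability of success by $\frac14+o(1)$. □

## 5 Conclusion

We asked whether the diagonal oracle sets the limit of denoising for a growing quantized image. In a flat basis it does not, because the error is governed by the energy left beyond roughly $N/\log N$ coefficients. For the DCT, with dyadic sizes and $0<\alpha-\gamma<1/2$, this gives the exact minimax order. For Haar wavelets, the classical rate remains optimal.

These results concern the model, and their constants are far too large for images of practical size. They also use Hypothesis 2 at all ranks, whereas the fits reported in [11] involve only the ranks $j\le N^{0.6}$. An image whose own rounding error behaves like white noise will not satisfy this hypothesis as it grows. Our lower bounds are worst-case statements at each size, and we have not treated the boundary case $\alpha-\gamma=1/2$.

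The main question left open is computational. The estimator of Theorem 1 searches over exponentially many images, and Proposition 3 rules out the most obvious substitute. We do not know whether a polynomial-time method can improve on the exponent $(\alpha-\gamma)/\alpha$ uniformly over the DCT class.

## A Proof of Lemma 2

Fix $v\in\mathcal D(K,m)$, and write $b_j=\langle v,V_j\rangle$ in this appendix. The assumptions give $t\le2\mu K\delta/\kappa\le K$ and $ms^2\le\kappa K$.

Draw three independent samples of size $t$. Denote their averages by $w,w',w''$, their coefficient errors by $z_j,z'_j,z''_j$, and the elements of the last two by $Z'_p$ and $Z''_q$. Define

$$\psi_j=\begin{cases}1/\langle w,V_j\rangle&\text{if }|\langle w,V_j\rangle|>s,\\0&\text{otherwise,}\end{cases}$$

so that $|\psi_j|\le1/s$. For each pixel $i$, consider the symmetric bilinear form

$$B_i(f,g)=\sum_j\psi_jV_j(i)\langle f,V_j\rangle\langle g,V_j\rangle .$$

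We set

$$G(i)=B_i(w',w''),\qquad\widehat R(i)=\frac1{t^4}\sum_{p,q=1}^tB_i(Z'_p,Z''_q)^2,$$

$$S=\{i:|G(i)|\ge1/2\}\cup\{i:\widehat R(i)\ge\kappa/2\}.$$

The set $S$ depends on $v$ only through the three samples. It therefore belongs to a fixed family of at most $(e(2N+t)/t)^{3t}$ sets. We show that, with positive probability, it is small and contains most of the energy of $v$.

**Decomposition of $G$.** We have $G=v+Y+X$, where

$$\langle Y,V_j\rangle=b_j(\psi_jb_j-1)+\psi_jb_j(z'_j+z''_j),\qquad X(i)=B_i(w'-v,w''-v).$$

The two terms of $\langle Y,V_j\rangle$ are orthogonal in $L^2$, because $z'_j$ and $z''_j$ are centered and independent of $\psi_j$.

If $|b_j|\le s$, then $|\psi_jb_j|\le|b_j|/s\le1$, and $\mathbb E\langle Y,V_j\rangle^2\le4b_j^2+2b_j^2$.

For any value of $b_j$, separating the cases $\psi_j=0$ and $\psi_j=1/(b_j+z_j)$ gives

$$|\psi_jb_j|\le1+|z_j|/s,\qquad|b_j(\psi_jb_j-1)|\le s+|z_j|+z_j^2/s.$$

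By (8), it follows that $\mathbb E\langle Y,V_j\rangle^2\le54s^2+8s^2$. Combining the two bounds,

$$\mathbb E\|Y\|^2\le62\sum_j\min(b_j^2,s^2)\le62\,(T_m(v)+ms^2)\le124\,\kappa K.\tag{11}$$

The coefficients of $X$ are $\psi_jz'_jz''_j$, so $\mathbb E\|X\|^2\le Ns^2=\mu K^2/t$.

**Size of $S$.** Since $t\le K$, we have

$$\mathbb E\|G\|^2\le3\big(K+124\,\kappa K+\mu K^2/t\big)\le9\mu K^2/t.$$

For any two possible values $f,g$ of $Z$, Parseval's identity gives

$$\sum_iB_i(f,g)^2\le\frac N{s^2}\Big(\frac{\mu K^2}N\Big)^2=\mu K^2t.$$

Hence $\sum_i\widehat R(i)\le\mu K^2/t$, and

$$\mathbb E|S|\le\frac{36\mu K^2}t+\frac{2\mu K^2}{\kappa t}\le\frac{3\mu K^2}{\kappa t}\le\frac{3K}\delta.\tag{12}$$

**Variance at one pixel.** In this step we condition on the first sample. Fix a pixel $i$, and let

$$\varphi(f,g)=B_i(f,g)^2/t^2,\qquad R(i)=\mathbb E\,\varphi(Z'_1,Z''_1)=\mathbb E\widehat R(i).$$

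We have $X(i)=t^{-2}\sum_{p,q}B_i(Z'_p-v,Z''_q-v)$, and the terms of this sum are uncorrelated. Centering in each variable can only decrease the second moment. Thus

$$\mathbb EX(i)^2\le R(i).\tag{13}$$

Next we show that $\widehat R(i)$ is concentrated. For a possible value $f$ of $Z$, write $B_i(f,g)=\langle h,g\rangle$, where $h=\sum_j\psi_jV_j(i)\langle f,V_j\rangle V_j$. By flatness,

$$\|h\|^2\le N\cdot\frac1{s^2}\cdot\frac\mu N\cdot\frac{\mu K^2}N=\mu t.$$

Consequently, for all possible values $f,g$ of $Z$,

$$\varphi(f,g)\le\frac{\mu K^2}t,\qquad\mathbb E\,\varphi(f,Z''_1)=\frac K{t^2}\sum_y|v_y|\,h_y^2\le\frac{L\mu K}t.$$

The second bound also holds with the two arguments exchanged.

Now $\widehat R(i)=t^{-2}\sum_{p,q}\varphi(Z'_p,Z''_q)$, and two terms of this sum are independent unless they share an index. There are $t^2$ pairs of terms sharing both indices, and at most $2t^3$ sharing exactly one. Since $\varphi\ge0$,

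$$\operatorname{Var}\widehat R(i)\le R(i)\Big(\frac{\mu K^2}{t^3}+\frac{2L\mu K}{t^2}\Big)\le\frac{3L\mu K^2}{t^3}R(i)\le3\kappa^3R(i).\tag{14}$$

The last inequality uses $t\ge\mu K\delta/\kappa$ and $K\delta^3\ge L$.

If $R(i)\le\kappa$, then (13) gives $\mathbb P(|X(i)|\ge\frac14)\le16\kappa$. If $R(i)>\kappa$, then (14) and Chebyshev's inequality give $\mathbb P(\widehat R(i)<\kappa/2)\le12\kappa^2$. In both cases, and hence also without conditioning,

$$\mathbb P\big(i\notin S\text{ and }|X(i)|\ge\tfrac14\big)\le16\kappa.\tag{15}$$

**Energy outside $S$.** Suppose that $v_i\ne0$, $i\notin S$ and $|X(i)|<\frac14$. Since $v_i$ is an integer and $|G(i)|<\frac12$, we have $|Y(i)|\ge|v_i|-\frac34\ge|v_i|/4$. By (11) and (15),

$$\mathbb E\|v\mathbf 1_{S^c}\|^2\le16\,\mathbb E\|Y\|^2+16\kappa\|v\|^2\le2000\,\kappa K.$$

By Markov's inequality and (12), with probability at least $1/3$ we have both $|S|\le9K/\delta$ and $\|v\mathbf 1_{S^c}\|^2\le6000\,\kappa K$. Discarding from the family the sets with more than $9K/\delta$ pixels completes the proof. □
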